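# Downlink MIMO Channel Estimation from Bits: Exact Recoverability Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frequency division duplex (FDD) massive MIMO, the base station (BS) must reconstruct the downlink channel from a few bits sent by the user equipment (UE). Shrestha, Shao, Hong, Ma and Fu proposed two feedback schemes based on random compression and dithered quantization. They bounded the squared error of a maximum likelihood estimator (MLE) at the order $R^{-1/2}$, where $R$ is the number of feedback symbols. This paper determines the optimal error, including its leading constant. Under Gaussian compression of a $K$-path $M\times N$ channel with $1\le K=o(MN)$, the number of symbols necessary and sufficient for normalized squared error $\varepsilon$ is
$$(1+o(1))\max\Big\{\frac{K}{I(p,p)},\ \frac{K-1}{I(p,\varepsilon p)}\Big\}\log\frac{MN}{K}.$$
Here $p$ is the signal-to-dither ratio and $I$ is an explicit mutual information. No separation of the paths is assumed. For growing $K$, we also obtain exact laws under modeling error, and for rank-one compression with a fixed number of UE antennas. Finally, the MLE attains the rate $K\log(eMN/K)/R$ under both schemes, which removes the earlier $K^2$ sample requirement of the rank-one scheme.

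**Index Terms:** Channel estimation, quantization, limited feedback, minimax error.

## I. Introduction

In FDD systems the BS learns the downlink channel through a feedback link of small capacity. Multipath channels have few parameters, but extracting them is expensive for the UE. Shrestha *et al.* [1] therefore let the UE perform only a random compression and a dithered scalar quantization. Their Scheme 1 uses a Gaussian matrix, and their Scheme 2 uses cheaper rank-one projections.

Theorems 1 and 2 of [1] bound the mean squared error of the MLE by an expression containing the term $(K\log(\sqrt\kappa L_{\mathcal G})/R)^{1/2}$. Here $\kappa$ bounds the path gains and $L_{\mathcal G}$ is a Lipschitz constant of the channel model. Scheme 1 requires $R\gtrsim K\log(\sqrt\kappa L_{\mathcal G}K)$, and Scheme 2 requires the square of that quantity. No converse is given. The number of bits actually needed for a given accuracy, and the true cost of the cheaper scheme, were thus left open.

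**Contributions.**

- **Exact Feedback Complexity:** We give a decoder and a matching strong converse, leaving the UE unchanged. For Scheme 1 without modeling error, they determine the required number of symbols up to a factor $1+o(1)$ for every $K=o(MN)$. For $K\to\infty$, they also determine it under modeling error, and for Scheme 2 with fixed $M$.

- **A Fast Rate for the MLE:** For a fixed quantizer and signal-to-dither ratio, the MLE of [1] has squared error $O(K\log(eMN/K)/R)$, plus a modeling term. This holds for both schemes and all array sizes once $R\gtrsim K\log(eMN/K)$. No bound on the gains or on the compressed samples is needed.

**Notation.** We write $\langle A,U\rangle=\Re\operatorname{tr}(A^{\rm H}U)$, with norm $\|\cdot\|$ and closed balls $\mathbb B(U,t)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $g,g_1,g_2$ are independent standard normal variables. Logarithms are natural.

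## II. Signal Model and Background

### A. Signal Model

With half-wavelength uniform linear arrays, a $K$-path double directional channel has entries
$$H_{jl}=\sum_{k=1}^K\beta_kz_k^jw_k^l,\qquad 0\le j<M,\quad 0\le l<N,\tag{1}$$
where $\beta_k\in\mathbb C$, $|z_k|=|w_k|=1$ and $K\le MN$. Let $\Gamma$ be the closure of the set of these matrices. It is a cone, and it contains the constraint set of [1]. The *atoms* are the $MN$ unit-norm one-path channels with entries $z^jw^l/\sqrt{MN}$, where $z^M=w^N=1$. They form an orthonormal basis.

The BS knows the i.i.d. compression matrices $A_i$ and receives
$$r_i=\mathcal Q(x_i+v_i),\qquad x_i=\langle A_i,H\rangle,\qquad i=1,\dots,R.\tag{2}$$
The dithers $v_i\sim\mathcal N(0,1)$ are independent of each other and of the $A_i$. The quantizer $\mathcal Q$ partitions $\mathbb R$ into $Q\ge2$ intervals of positive length, so the feedback uses $R\log_2Q$ bits. As in the analysis of [1], the only noise entering the quantizer is Gaussian with fixed variance.

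Both schemes can be written by treating $H$ as an $m\times n$ matrix and taking $A_i=\sqrt2\,\alpha_is_i^{\rm H}$ with $s_i\sim\mathcal{CN}(0,\mathrm{Id}_n)$:

- **Scheme 1:** $H$ is reshaped into a row, $(m,n)=(1,MN)$, and $\alpha_i=1$.
- **Scheme 2:** $(m,n)=(M,N)$, and $\alpha_i\sim\mathcal{CN}(0,\mathrm{Id}_M)$ is independent of $s_i$.

These are the models of [1] after a change of units. For example, in Scheme 1 the channel of [1] is divided by $\sigma_v\sqrt R$ and the thresholds by the dither level $\sigma_v$. Thus $p=\|H\|^2$ is the signal-to-dither ratio. Allowing a modeling error $\nu$, the channel class is
$$\mathcal H(p,\nu)=\{H:\ \|H\|^2=p,\ \operatorname{dist}(H,\Gamma)\le\nu\},\qquad \nu^2\le p .$$

### B. Recovery from Quantized Measurements: Prior Art

For Gaussian measurements, squared errors of order $1/R$ are known for general structured signals, up to scaling [2]. Recent work treats uniform recovery [3] and one-bit posterior sampling [4]. Together with covering bounds for algebraic sets [5], these results make the order $1/R$ expected for Scheme 1. They do not give sharp constants.

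Sharp thresholds are known for sparse support recovery [6] and for binary sparse linear regression [7]. The closest work is that of Luneau, Barbier and Macris [8]. They computed the Bayes error of generalized linear models with Gaussian design and i.i.d. sparse discrete priors, in a range of sublinear sparsities. The function $I$ below and its concavity come from that line of work [8], [9]. Such Bayesian results do not supply a decoder that works for every channel of the continuous family (1). They also do not cover Scheme 2 or a fixed number of paths.

## III. Proposed Approach

### A. MLE Recovery at BS

For $\tau\ge0$, put
$$f_r^\tau(x)=\Pr\{\mathcal Q(x+\sqrt{1+\tau}\,g)=r\},\qquad \ell_r^\tau=-\log f_r^\tau .$$
We omit $\tau$ when it is zero, and write $f^\tau(x)$ for the probability vector indexed by $r$. The MLE of [1] minimizes $\mathcal L(U)=\sum_i\ell_{r_i}(\langle A_i,U\rangle)$ over a subset of $\Gamma$. Define
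$$E=K\log\frac{8eMN}{K},\qquad \rho=\frac{K\log(MN/K)}{R},\qquad \omega=\rho+\nu^2 .$$

### B. Subspace Recovery at BS

Our decoder finds a subspace of small dimension that captures most of $H$, and then estimates the projection of $H$ onto it. It is given $K$, $\nu$, a bound $\bar p\ge p$, and a parameter $\zeta\in(0,1/4)$. If $\rho\ge\bar p/2$, it returns $0$. Otherwise it splits the samples into blocks of sizes $R_1=\lceil\zeta R\rceil$, $R_2=R-2R_1$ and $R_1$.

**Step 1 (localization).** Let $H_0$ be the MLE over $\Gamma_0=\Gamma\cap\mathbb B(0,\sqrt{\bar p})$, computed from the first block. Set $t^2=C_1\omega/\zeta$, with the constant $C_1$ fixed in Appendix D.

**Step 2 (subspace).** Let $\mathcal N$ be a maximal $\zeta\sqrt\omega$-separated subset of $\Gamma_0\cap\mathbb B(H_0,t)$, and put
$$\Theta=\mathcal N\times\{j\zeta\nu^2:\ j=0,\dots,\lfloor1/\zeta\rfloor\}.$$
A pair $(U,\tau)\in\Theta$ assigns probability $f_r^\tau(\langle A,U\rangle)$ to the symbol $r$. Starting from the uniform prior on $\Theta$, let $\mu_i$ be the posterior after $i-1$ samples of the second block. Put
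$$\bar\mu=\frac1{R_2}\sum_{i=1}^{R_2}\mu_i,\qquad \Sigma=\int(U-H_0)^{\rm H}(U-H_0)\,d\bar\mu .$$
Let $\Pi$ be the orthogonal projection onto the span of the columns of $H_0^{\rm H}$ and the $L=\lceil E^{1/3}\rceil$ leading eigenvectors of $\Sigma$.

**Step 3 (projection).** Fix a nonzero threshold $b$ of $\mathcal Q$. The variable $y_i=\mathbf 1\{x_i+v_i\ge b\}$ is determined by $r_i$. Define
$$\psi_0(u)=\Phi\Big(\frac{-b}{\sqrt{1+u}}\Big),\qquad \psi_1(u)=\frac{\varphi(b/\sqrt{1+u})}{\sqrt{1+u}},\qquad \mathsf M_j(G)=\mathbb E[\psi_j(\alpha^{\rm H}G\alpha)\alpha\alpha^{\rm H}].$$
With sums over the third block, let $\widehat G$ minimize $\|\mathsf M_0(G)-R_1^{-1}\sum_iy_i\alpha_i\alpha_i^{\rm H}\|$ over $G\succeq0$ with $\operatorname{tr}G\le\bar p$. Return
$$\widehat H=\mathsf M_1(\widehat G)^{-1}\Big(\frac1{R_1}\sum_iy_iA_i\Big)\Pi .$$

**Remark 1.** The set $\mathcal N$ can be exponentially large in $K$, and we make no claim of computational efficiency. A nonzero threshold exists whenever $Q\ge3$. In Scheme 1 it is unnecessary if $p$ is known, since one can then take $\widehat G=p$.

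## IV. Recoverability Analysis

### A. Preliminaries

Unless stated otherwise, the positive constants $c,C$ depend only on $\mathcal Q$, $\bar p$ and $m$.

For $\|U\|=1$, the variable $Z=\langle A,U\rangle$ is distributed as $g\|U^{\rm H}\alpha\|$. Moreover, $\|U^{\rm H}\alpha\|^2$ is either $1$ or a convex combination of unit exponential variables. Hence, under both schemes,
$$\mathbb EZ^2=1,\qquad \mathbb EZ^4\le6,\qquad \mathbb E|Z|^k\le k^k\quad(k\ge2).\tag{3}$$

**Lemma 1.** For any matrices $H,U$, an $\epsilon$-separated subset of $(\Gamma+\mathbb CH)\cap\mathbb B(U,t)$ has at most $e^E(1+2t/\epsilon)^{6K+2}$ points.

**Lemma 2.**

(a) $0\le(\ell_r^\tau)''\le1$ and $((\ell_r^\tau)')^2\le2\ell_r^\tau$. Also $\ell_r(x)-\inf\ell_r\le\ell_r'(x)^2+2$.

(b) For $\tau\le\bar p$, we have $\ell^\tau_r(x)\le C(1+x^2)$ and
$$|\ell_r^\tau(x')-\ell_r(x)|\le C(1+x^2+x'^2)(|x-x'|+\tau).$$

(c) $\mathrm{KL}(f^\tau(x)\,\|\,f^{\tau'}(x'))\le\frac12(x-x')^2+\frac12(\tau-\tau')^2$.

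For $0\le D\le p$, let $I(p,D)$ be the mutual information between $g_2$ and $\mathcal Q(\sqrt{p-D}\,g_1+\sqrt D\,g_2+g)$, conditional on $g_1$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$I(p,D)=\mathbb E\,\mathrm{Ent}\big(f^D(\sqrt{p-D}\,g)\big)-\mathbb E\,\mathrm{Ent}\big(f(\sqrt p\,g)\big).$$
For $m\times m$ matrices $0\preceq\Delta\preceq G$, put $\mathcal I(G,\Delta)=\mathbb E\,I(\alpha^{\rm H}G\alpha,\alpha^{\rm H}\Delta\alpha)$, and define
$$\mathcal C(p,D)=\min\{\mathcal I(G,\Delta):\ 0\preceq\Delta\preceq G,\ \operatorname{tr}G=p,\ \operatorname{tr}\Delta=D\}.$$
In Scheme 1, $\mathcal C=I$. The optimal error will be described by
$$D^\star(\rho)=\max\{D\le p:\ \mathcal C(p,D)\le\rho+\mathcal C(p,\nu^2)\}.$$

**Lemma 3.** The function $I(p,\cdot)$ is concave, with derivative $J(p,\cdot)/2$, where
$$J(p,D)=\mathbb E\sum_r\frac{((f_r^D)')^2}{f_r^D}\big(\sqrt{p-D}\,g\big)\in(0,1].$$
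If $0\preceq\Delta'\preceq\Delta\preceq G$ and $\operatorname{tr}G\le\bar p$, then
$$c\operatorname{tr}(\Delta-\Delta')\le\mathcal I(G,\Delta)-\mathcal I(G,\Delta')\le\tfrac12\operatorname{tr}(\Delta-\Delta').\tag{4}$$
For $p\le\bar p$, the difference quotients of $\mathcal C(p,\cdot)$ lie in $[c,1/2]$. Consequently, for $\rho'\ge\rho$,
$$D^\star(\rho')\le D^\star(\rho)+C(\rho'-\rho),\qquad D^\star(\rho)\ge\min\{p,\nu^2+2\rho\}.\tag{5}$$

The lemmas are proved in Appendices A and B.

### B. Recoverability of the MLE

Define the curvature
$$F=\inf\{z^{-2}\,\mathrm{KL}(f(x)\,\|\,f(x+z)):\ |x|\le7\sqrt{\bar p},\ 0<|z|\le1\}.$$
Pinsker's inequality and Lemma 2(c) give $2\varphi(|b|+7\sqrt{\bar p}+1)^2\le F\le1/2$ for every threshold $b$.

**Theorem 1.** There is a universal constant $C_0$ such that the following holds under both schemes. Fix $H$ with $\|H\|^2\le\bar p$, a matrix $\dot H\in\Gamma$ with $\|\dot H-H\|\le\nu$, and $\eta\in(0,1)$. Put
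$$q=E+\log\frac1\eta,\qquad \delta^2=C_0\Big(\frac{q}{F^2R}+\frac{\nu^2}{F}\Big),$$
and assume $R\ge C_0q/F^2$. With probability at least $1-\eta-\vartheta$, every $H^\star\in\Gamma$ with $\mathcal L(H^\star)\le\mathcal L(\dot H)$ satisfies
$$\|H^\star-H\|\le\max\{\delta,\delta^2\}.$$
Here $\vartheta=0$ if $\nu=0$. Otherwise $\vartheta=e^{-R}$ in Scheme 1 and $\vartheta=e^{-\sqrt R}$ in Scheme 2.

The proof is in Appendix C. The theorem applies to the MLE of [1] by taking $\dot H$ to be the best approximation of $H$ in its constraint set.

### C. Exact Recoverability Limits

We now consider any sequence of problems with $MN/K\to\infty$, in which $\mathcal Q$, $\bar p\ge1$ and $m$ are fixed. The quantities $R$, $p\in[1/\bar p,\bar p]$ and $\nu\le\sqrt p$ may vary arbitrarily. **In Scheme 2, $M=m$ is thus fixed, and we also assume $\nu=0$.** The quantizer is assumed to have a nonzero threshold. As in [1], probabilities are over the compression and the dither, for a fixed channel.

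**Theorem 2.** For every $\epsilon>0$ there is $\zeta>0$ such that the decoder of Section III-B satisfies
$$\sup_{H\in\mathcal H(p,\nu)}\Pr\{\|\widehat H-H\|^2>(1+\epsilon)D^\star(\rho)\}\to0 .$$

**Theorem 3.** Assume that $K_0=K-m^2-m+1\ge1$ and $R\nu^2=o(MN)$. For every $\epsilon>0$ and every decoder, even one that knows $p$,
$$\sup_{H\in\mathcal H(p,\nu)}\Pr\{\|\widehat H-H\|^2\ge(1-\epsilon)D^\star(\rho K_0/K)\}\to1 .$$

By (5), these bounds match when $K\to\infty$. In Scheme 1 we have $K_0=K-1$, and the next theorem closes the remaining gap when $\nu=0$.

**Theorem 4.** Consider Scheme 1 with $\nu=0$. Fix $K\ge1$ and $\epsilon\in(0,1)$.

(a) If $\rho\ge(1+\epsilon)I(p,p)$, every decoder has
$$\sup_{H\in\mathcal H(p,0)}\Pr\{\|\widehat H-H\|^2\ge(1-\epsilon)p\}\to1 .$$

(b) If $\rho\le(1-\epsilon)I(p,p)$, some decoder has
$$\sup_{H\in\mathcal H(p,0)}\Pr\{\|\widehat H-H\|^2>D^\star((1-1/K)\rho)+\epsilon\rho\}\to0 .$$

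The proofs are in Appendices D, E and F.

**Corollary 1.** Fix $p$, $\nu$ and $\varepsilon\in(\nu^2/p,1)$. Let $R^\star$ be the least $R$ for which some decoder attains $\|\widehat H-H\|^2\le\varepsilon p$ with probability at least $1/2$ for every $H\in\mathcal H(p,\nu)$. If $K\to\infty$, then under either scheme
$$R^\star=(1+o(1))\,\frac{K\log(MN/K)}{\mathcal C(p,\varepsilon p)-\mathcal C(p,\nu^2)} .$$
In Scheme 1 with $\nu=0$, for every $1\le K=o(MN)$,
$$R^\star=(1+o(1))\max\Big\{\frac K{I(p,p)},\ \frac{K-1}{I(p,\varepsilon p)}\Big\}\log\frac{MN}K .$$

*Proof.* Apply Theorems 2–4 with $R$ a fixed factor above or below the stated value, and use the slope bounds of Lemma 3. Such $R$ is $o(MN)$. For the second formula, pass to subsequences on which $K$ is constant or tends to infinity. ∎

**Remark 2.** Consider Scheme 1 with $\nu=0$. For fixed $K$, the optimal error jumps at $\rho=I(p,p)$. With fewer samples, no decoder improves on $\widehat H=0$ in the worst case. With more samples, one path can be located and only $K-1$ paths contribute to the error. For $K\ge2$ and $\rho\to0$, the optimal squared error is
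$$(2+o(1))\,\frac{(K-1)\log(MN/K)}{R\,J(p,0)} .$$

**Remark 3.** For fixed $M$, $\nu=0$ and $K\to\infty$, the overhead of Scheme 2 relative to Scheme 1 tends to $I(p,\varepsilon p)/\mathcal C(p,\varepsilon p)$. This ratio does not depend on $K$, unlike the ratio of the sufficient conditions in [1].

**Remark 4.** Several ingredients are borrowed. Averaging successive posteriors is the progressive mixture method; see [10]. Relating the information in a fresh measurement to the posterior covariance is an idea of [11], and our use of the Poincaré inequality resembles active subspace methods [12]. The converse uses a sparse superposition code [13] and a Gallager-type fractional moment. Appendix C uses a small-ball argument as in [14], and Appendix F uses an averaging argument from [15]. The step linking the posterior to the worst-case error is Lemma 4 in Appendix D.

## V. Conclusion

We determined the first-order feedback complexity of the framework of [1], and proved a fast rate for its MLE under both schemes. For Scheme 2, the exact constant remains open when $M$ grows, when $K$ is fixed, or when $\nu>0$. For Scheme 1 with fixed $K$ and $\nu>0$, our bounds differ by replacing $K$ with $K-1$. It is also open whether a decoder with running time polynomial in $K$ can attain these limits.

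## Appendix A: Proof of Lemma 1

We use three classical facts.

1. A system of $d$ polynomials in $d$ variables with exponents in a polytope $P$ has at most $d!\operatorname{vol}(P)$ isolated zeros in $(\mathbb C\setminus\{0\})^d$ [16].
2. The closure of a linear image of an irreducible affine variety has no larger dimension or degree [17].
3. Let $X$ be an irreducible complex affine variety of dimension $d$. The ratio
$$\mathsf v(U,s)=\frac{\operatorname{vol}_{2d}(X\cap\mathbb B(U,s))}{\pi^ds^{2d}/d!}$$
is nondecreasing in $s$, is at most $\deg X$, and is at least $1$ if $U\in X$ [18].

Define $\Psi:\mathbb C^{3K}\to\mathbb C^{2M\times2N}$ by (1), with $j<2M$, $l<2N$ and unrestricted complex parameters. Let $\widetilde X$ be the Zariski closure of its image.

Take all $\beta_k=1$, and choose distinct points $(z_k,w_k)$ in an $M\times N$ product grid. The Jacobian columns then act on polynomials of bidegree less than $(2M,2N)$ as the values and first partial derivatives at these points. They are independent by tensor-product Hermite interpolation. Hence $\dim\widetilde X=3K$.

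Over a dense Zariski-open subset of $\widetilde X$, the fibres of $\Psi$ are therefore finite and nonempty, and their points have nonzero coordinates and distinct pairs $(z_k,w_k)$. Permuting the paths shows that each such fibre has at least $K!$ points. A generic affine subspace of codimension $3K$ meets $\widetilde X$ in $\deg\widetilde X$ points, all in this open set. Its equations, composed with $\Psi$, have exponents in
$$P=\Big\{(a_k,j_k,l_k)_{k\le K}:\ a_k\ge0,\ \textstyle\sum_ka_k\le1,\ 0\le j_k\le2Ma_k,\ 0\le l_k\le2Na_k\Big\}.$$
The Dirichlet integral gives $\operatorname{vol}(P)=(4MN)^K2^K/(3K)!$. By Fact 1,
$$\deg\widetilde X\le(8MN)^K/K!\le e^E .$$

Restriction to the leading $M\times N$ block gives a variety $X\supseteq\Gamma$ of dimension at most $3K$ and degree at most $e^E$. Applying Fact 2 to $X\times\mathbb C$ places $\Gamma+\mathbb CH$ in a variety of dimension $d\le3K+1$ and degree at most $e^E$. The open balls of radius $\epsilon/2$ around the separated points are disjoint and lie in $\mathbb B(U,t+\epsilon/2)$. Comparing volumes with Fact 3 proves the lemma. ∎

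## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Let $v\sim\mathcal N(0,1+\tau)$ be conditioned on $\mathcal Q(x+v)=r$. Differentiation gives
$$(\ell_r^\tau)'=-\frac{\mathbb Ev}{1+\tau},\qquad(\ell_r^\tau)''=\frac1{1+\tau}-\frac{\operatorname{Var}v}{(1+\tau)^2}\le1 .$$
Convexity holds because $f_r^\tau$ is a convolution of log-concave functions. For $\ell=\ell_r^\tau$, the bound $0\le\ell(x-\ell'(x))\le\ell(x)-\ell'(x)^2/2$ gives $\ell'^2\le2\ell$.

Now take $\tau=0$. Let $d$ be the distance from $x$ to cell $r$, and let $\lambda$ be the minimum of $1$ and the length of that cell. Then $f_r(x)\ge\lambda\varphi(d+1)$ and $\sup f_r\le\lambda$, so $\ell_r(x)-\inf\ell_r\le d^2+2$. The conditional mean $x-\ell_r'(x)$ lies in the cell, so $d\le|\ell'_r(x)|$. This proves (a).

By compactness, $\ell_r^\tau(0)\le C$ for $\tau\le\bar p$. Part (a) then gives $|(\ell_r^\tau)'(x)|\le C+|x|$. Together with the heat equation $\partial_\tau\ell=(\ell''-\ell'^2)/2$, this proves (b).

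Part (c) follows from data processing, the formula for the divergence between two normal laws, and $y-1-\log y\le(y-1)^2/y$. ∎

*Lemma 3.* Let $W$ be a Brownian motion. Both $f_r^{p-s}(W_s)$ and $(f_r^{p-s})'(W_s)$ are bounded martingales on $[0,p]$. Apply Itô's formula with the function $y\log y$ to the first one. The integrands are bounded by Lemma 2(a), and we obtain $\partial_DI=J/2$. Since $(u,y)\mapsto u^2/y$ is convex, $J(p,p-s)$ is nondecreasing in $s$. This proves concavity.

The formula for $\ell'$ and Jensen's inequality give $J\le1$. As $J$ is continuous and positive, it is bounded below on $0\le D\le p\le\bar p$. The upper bound in (4) is now immediate. For the lower bound, restrict the expectation to $\|\alpha\|\le1$, and note that $\mathbb E[\alpha\alpha^{\rm H}\mathbf 1\{\|\alpha\|\le1\}]$ is a positive multiple of the identity.

Finally, take a minimizer $(G,\Delta)$ in the definition of $\mathcal C$. Shrinking $\Delta$ toward $0$ gives the lower slope bound, and moving it toward $G$ gives the upper one. These bounds imply (5). ∎

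## Appendix C: Proof of Theorem 1

All constants in this appendix are universal. Let $t=\min\{\delta,1\}$, so that $F^2Rt^2\ge C_0q$. Let $\mathcal S$ be the set of unit-norm elements of $\Gamma+\mathbb CH$. We first show that, with probability at least $1-2e^{-q}$,
$$\mathcal L(H+tU)-\mathcal L(H)\ge FRt^2/400\qquad\text{for all }U\in\mathcal S.\tag{6}$$

Put $\xi_i=\ell_{r_i}'(x_i)=-\mathbb E[v_i\mid r_i,A_i]$ and $h_i(z)=\ell_{r_i}(x_i+z)-\ell_{r_i}(x_i)-\xi_iz$. Let $[Z]$ denote clipping to $[-1,1]$, and let $a=C_2/(Ft)$ with $C_2\ge200$. Define
$$\Upsilon_i(Z)=t\xi_i\mathbf 1\{|\xi_i|\le a\}Z+h_i(t[Z]),\qquad Y_i=(\xi_i^2+3)\mathbf 1\{|\xi_i|>a\}.$$
Then
$$\ell_{r_i}(x_i+tZ)-\ell_{r_i}(x_i)\ge\Upsilon_i(Z)-Y_i .$$
For $|\xi_i|\le a$ this follows from convexity. Otherwise it follows from the last claim of Lemma 2(a) and $h_i(t[Z])\le1/2$.

*Mean.* Let $Z=\langle A_i,U\rangle$ with $U\in\mathcal S$. We have $\mathbb E[h_i(z)\mid A_i]=\mathrm{KL}(f(x_i)\|f(x_i+z))$. By (3) and the Paley–Zygmund inequality, $\Pr\{Z^2\ge1/2\}\ge1/24$. Also $\Pr\{|x_i|>7\sqrt{\bar p}\}\le1/49$. Hence $\mathbb Eh_i(t[Z])\ge Ft^2/100$. Given $A_i$, the variable $\xi_i$ has mean zero and variance at most one, so the first term of $\Upsilon_i$ has mean at least $-t/a$. Thus $\mathbb E\Upsilon_i(Z)\ge Ft^2/200$.

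*Truncation.* Jensen's inequality gives
$$\mathbb Ee^{Y_i/4}\le1+a^{-2}\,\mathbb E[v_i^2e^{(v_i^2+3)/4}]\le1+C/a^2 .$$
Fix $C_2$ large enough. Then $\sum_iY_i\le FRt^2/800+4q$ with probability at least $1-e^{-q}$.

*Fluctuation.* The function $\Upsilon_i$ vanishes at zero and has Lipschitz constant at most $\Lambda_i=t|\xi_i|\mathbf 1\{|\xi_i|\le a\}+t^2$. We have $\Lambda_i\le C/F$ and $(\mathbb E\Lambda_i^4)^{1/2}\le Ct^2$. By Cauchy–Schwarz and (3), for $k\ge2$,
$$\mathbb E|\Upsilon_i(\langle A_i,U\rangle)-\Upsilon_i(\langle A_i,U'\rangle)|^k\le k!\,C^kt^2F^{-(k-2)}\|U-U'\|^k .$$
Consider the centered process $\sum_i(\Upsilon_i-\mathbb E\Upsilon_i)$ indexed by $U$. By Bernstein's inequality [19, Thm. 2.10], its increment is at most $C\|U-U'\|(t\sqrt{Ry}+y/F)$ in absolute value, with probability at least $1-2e^{-y}$.

Chain from $0$ along the $2^{-j}$-nets of $\mathcal S$ given by Lemma 1, using $y=C(q+jK)$ at level $j$. With probability at least $1-e^{-q}$, the process is bounded on $\mathcal S$ by
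$$C(t\sqrt{Rq}+q/F)\le CFRt^2/\sqrt{C_0}.$$
For large $C_0$, the three estimates prove (6).

*Comparison with $\dot H$.* Let $z_i=\langle A_i,\dot H-H\rangle$. Jensen's inequality gives $\mathbb E[e^{\xi_iz_i-z_i^2/2}\mid A_i]\le1$. Hence, with probability at least $1-e^{-q}$,
$$\mathcal L(\dot H)-\mathcal L(H)\le\sum_i(\xi_iz_i+z_i^2/2)\le q+\sum_iz_i^2 .$$

We claim that $\sum_iz_i^2\le CR\nu^2$ except with probability $\vartheta$. In Scheme 1 this is the chi-square tail bound. In Scheme 2, (3) gives $\mathbb E(1+Z_i^2)e^{c|Z_i|}\le C$ for $Z_i=z_i/\nu$. So $\max_i|Z_i|\le C'\sqrt R$ except with probability $e^{-\sqrt R}/2$. For $\lambda=c/(C'\sqrt R)$,
$$\mathbb E\exp\big(\lambda Z_i^2\mathbf 1\{|Z_i|\le C'\sqrt R\}\big)\le1+C\lambda,$$
and Chernoff's bound proves the claim.

Thus $\mathcal L(H^\star)-\mathcal L(H)\le FR\delta^2/400$ for large $C_0$. If $s=\|H^\star-H\|\ge t$, then (6) and convexity bound the same difference below by $FRts/400$. Therefore $s\le\max\{t,\delta^2/t\}=\max\{\delta,\delta^2\}$. Finally, $3e^{-q}\le\eta$. ∎

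## Appendix D: Proof of Theorem 2

If $\rho\ge\bar p/2$, then $D^\star(\rho)=p$ and there is nothing to prove. Otherwise $\omega\le2\bar p$, $R\omega\to\infty$, $E=(1+o(1))R\rho$, and $D^\star(\rho)\ge c\omega$ by (5). Below, $C$ does not depend on $\zeta$, and limits are taken with $\zeta$ fixed. All estimates are uniform in $H$.

### 1) Localization

Let $\dot H$ be a nearest point of $\Gamma$ to $H$, and put $\nu_0=\|H-\dot H\|\le\nu$. Since $\Gamma$ is a cone, $\dot H\in\Gamma_0$. Consider Theorem 1 for the first block with $\eta=e^{-E}$, so that $\delta^2\le C\omega/\zeta$. If $\delta\le1$, its hypothesis holds and it gives $\|H_0-H\|\le\delta$. Otherwise $\|H_0-H\|\le2\sqrt{\bar p}\,\delta$ trivially.

We can therefore fix $C_1\ge1$ so that $\|H_0-H\|+\nu\le t$ with probability tending to one. Condition on such a first block. Both $H$ and $\dot H$ lie in $\mathbb B(H_0,t)$. Since $K=o(R\rho)$, Lemma 1 gives
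$$\log|\Theta|\le(1+o(1))R\rho.\tag{7}$$

### 2) Prediction

For a probability measure $\mu$ on $\Theta$, a fresh $A$, and $x=\langle A,H\rangle$, put
$$\pi_{\mu,r}=\int f_r^\tau(\langle A,U\rangle)\,d\mu,\qquad\mathcal K(\mu)=\mathbb E_A\,\mathrm{KL}(f(x)\,\|\,\pi_\mu).$$
We first find a point mass $\theta_*$ with
$$\mathcal K(\theta_*)\le\mathcal C(p,\nu^2)+C\zeta\omega.\tag{8}$$
Choose $U\in\mathcal N$ within $\zeta\sqrt\omega$ of $\dot H$, so that $\|H-U\|^2\le\nu_0^2+3\zeta\omega$. If $\nu=0$, Lemma 2(c) gives (8) for $\theta_*=(U,0)$.

If $\nu>0$, we are in Scheme 1. Let $U'\in\Gamma$ be the projection of $H$ onto $\mathbb RU$, and put $\tau'=\|H-U'\|^2$. Then $\nu_0^2\le\tau'\le\nu_0^2+3\zeta\omega$ and $\|U-U'\|^2\le3\zeta\omega$. Choose $\theta_*=(U,\tau)\in\Theta$ with $|\tau-\tau'|\le4\zeta\omega$. The law of $r$ given $\langle A,U\rangle$ is $f^{\tau'}(\langle A,U'\rangle)$. Hence
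$$\mathcal K(\theta_*)=I(p,\tau')+\mathbb E\,\mathrm{KL}\big(f^{\tau'}(\langle A,U'\rangle)\,\|\,f^\tau(\langle A,U\rangle)\big),$$
and (8) follows from Lemmas 2(c) and 3.

On the second block, let $Y_i=\log(\pi_{\theta_*,r_i}/\pi_{\mu_i,r_i})$, evaluated at $A_i$. Bayes' rule telescopes to $\sum_iY_i\le\log|\Theta|$. Given the past, $Y_i$ has mean $\mathcal K(\mu_i)-\mathcal K(\theta_*)$.

Its conditional second moment is at most $Ct^2$. To see this, take any $\mu$ and put $V=\log(f_r(x)/\pi_{\mu,r})$. By Jensen's inequality,
$$V_+\le\int|\ell_r^\tau(\langle A,U\rangle)-\ell_r(x)|\,d\mu .$$
On $\Theta$ we have $\|U-H\|\le2t$ and $\tau\le\sqrt{\bar p}\,t$, so Lemma 2(b) and (3) give $\mathbb EV_+^2\le Ct^2$. For the negative part, $\log y\le2(\sqrt y-1)$ gives
$$\mathbb EV_-^2\le4\,\mathbb E\sum_r\big(\sqrt{\pi_{\mu,r}}-\sqrt{f_r(x)}\big)^2\le4\mathcal K(\mu)\le Ct^2,$$
where the last step uses convexity of $\mathcal K$ and Lemma 2(c). Each $Y_i$ is a difference of two such variables $V$.

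By Chebyshev's inequality, the average of the martingale differences is at most $\zeta\omega$ in absolute value, except with probability $C/(\zeta^3R_2\omega)\to0$. Convexity of $\mathcal K$ and (8) now give
$$\mathcal K(\bar\mu)\le\frac{\log|\Theta|}{R_2}+\mathcal C(p,\nu^2)+C\zeta\omega.\tag{9}$$

### 3) From prediction to a subspace

Put $H_\perp=H(\mathrm{Id}-\Pi)$, $G=HH^{\rm H}$, $\Delta=H_\perp H_\perp^{\rm H}$ and $D=\operatorname{tr}\Delta$. Since $H_0\Pi=H_0$, we have $D\le t^2$.

**Lemma 4.** $\mathcal I(G,\Delta)\le\mathcal K(\bar\mu)+Ct^2/\sqrt{\log L}$.

*Proof.* Let $\Pi'$ be the projection onto the column space of $H_\perp^{\rm H}$. It has rank at most $m$, and $\Pi\Pi'=0$. Since $\operatorname{tr}\Sigma\le t^2$, the definition of $\Pi$ gives
$$\|U\Pi'\|\le t\quad(U\in\mathcal N),\qquad\int\|U\Pi'\|^2d\bar\mu=\operatorname{tr}(\Pi'\Sigma)\le\frac{mt^2}L.\tag{10}$$

For the fresh matrix $A=\sqrt2\alpha s^{\rm H}$, let $\mathcal F$ be generated by $\alpha$ and $(\mathrm{Id}-\Pi')s$. Write $\pi_r=\pi_{\bar\mu,r}$ and
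$$\bar f_r=\mathbb E[f_r(x)\mid\mathcal F]=f_r^{\alpha^{\rm H}\Delta\alpha}(\langle A,H\Pi\rangle).$$
Then $\mathbb E\,\mathrm{Ent}(\bar f)-\mathbb E\,\mathrm{Ent}(f(x))=\mathcal I(G,\Delta)$. Gibbs' inequality $-\sum_r\bar f_r\log\pi_r\ge\mathrm{Ent}(\bar f)$ therefore yields
$$\mathcal K(\bar\mu)\ge\mathcal I(G,\Delta)-\sum_r\mathbb E\operatorname{Cov}(f_r(x),\log\pi_r\mid\mathcal F).\tag{11}$$

Given $\mathcal F$, the remaining randomness consists of the real coordinates of $\sqrt2\,\Pi's$, which are standard normal. Let $\nabla$ be the gradient in these coordinates. We use the Gaussian Poincaré inequality $\operatorname{Var}(\phi)\le\mathbb E\|\nabla\phi\|^2$ [19, Thm. 3.20]. Since $|f_r'|\le1$, it gives $\mathbb E\operatorname{Var}(f_r(x)\mid\mathcal F)\le D\le t^2$.

Next, $\|\nabla\langle A,U\rangle\|\le\|\alpha\|\|U\Pi'\|$. Put $W=-\log\pi_r$, and abbreviate $f=f_r^\tau(\langle A,U\rangle)$. Cauchy–Schwarz and Lemma 2(a) give
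$$\|\nabla\pi_r\|^2\le\|\alpha\|^2\int2f\log\frac1f\,d\bar\mu\int f\|U\Pi'\|^2d\bar\mu .$$
By concavity, the first integral is at most $2\pi_rW$. By (10), the second is at most $t^2\min\{\pi_r,m/L\}$. Splitting according to whether $W\le\frac12\log L$, we obtain
$$\|\nabla\log\pi_r\|^2\le2t^2\|\alpha\|^2\Big(\frac{mW}{\sqrt L}+\frac{2W^2}{\log L}\Big).$$
Also $0\le W\le\int\ell_r^\tau(\langle A,U\rangle)\,d\bar\mu$, so $\mathbb EW^4\le C$ by Lemma 2(b) and (3). Thus $\mathbb E\operatorname{Var}(\log\pi_r\mid\mathcal F)\le Ct^2/\log L$. Applying Cauchy–Schwarz in (11) proves the lemma. ∎

Since $L\to\infty$, the error term in Lemma 4 is $o(\omega)$. Combine the lemma with $\mathcal C(p,D)\le\mathcal I(G,\Delta)$, (9) and (5). With probability tending to one,
$$D\le D^\star\Big(\frac{\log|\Theta|}{R_2}\Big)+C\zeta\omega\le D^\star(\rho)+C'\zeta\omega,\tag{12}$$
where the last step uses (7).

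### 4) Estimating the projection

Conditioning on $\alpha$ and integrating by parts in $s$ gives
$$\mathbb E[y\alpha\alpha^{\rm H}]=\mathsf M_0(G),\qquad\mathbb E[yA]=\mathsf M_1(G)H .$$
On the feasible set of Step 3, $\mathsf M_1$ is Lipschitz and $\mathsf M_1\succeq c\,\mathrm{Id}$. Since $b\neq0$, the function $\psi_0$ is monotone, with $|\psi_0'|\ge c$ on $[0,\bar p]$. Hence, for feasible $G'$,
$$|\langle\mathsf M_0(G)-\mathsf M_0(G'),G-G'\rangle|\ge c\,\mathbb E\big[(\alpha^{\rm H}(G-G')\alpha)^2\mathbf 1\{\|\alpha\|\le1\}\big]\ge c'\|G-G'\|^2 .$$
It follows that $\mathbb E\|\widehat G-G\|^2\le C/R_1$.

The third block is independent of $\Pi$, and $\mathbb E\|A\Pi\|^2=2m\operatorname{rank}\Pi$. Given the first two blocks, we therefore have
$$\mathbb E\|\widehat H-H\Pi\|^2\le C\operatorname{rank}(\Pi)/R_1=o(\omega).\tag{13}$$
Finally, $\|\widehat H-H\|^2=\|\widehat H-H\Pi\|^2+D$. For small $\zeta$, the theorem follows from (12), (13) and $D^\star(\rho)\ge c\omega$. ∎

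## Appendix E: Proof of Theorem 3

Put $\rho_0=\rho K_0/K\ge c\rho$. If $\rho_0>\bar p$, give the decoder extra samples until $\rho_0\in[\bar p/2,\bar p]$. This preserves both $D^\star(\rho_0)=p$ and $R\nu^2=o(MN)$. So we may assume that $\omega\le C$ and $D^\star(\rho_0)\ge c\omega$.

By (5), we can fix $\zeta<1/4$ such that
$$D:=D^\star((1-2\zeta)\rho_0)\ge(1-\epsilon/2)D^\star(\rho_0).$$
Let $(G,\Delta)$ attain $\mathcal C(p,D)$.

### 1) A prior

The atoms have the form $u_je_l$, for orthonormal columns $u_1,\dots,u_m$ and orthonormal rows $e_1,\dots,e_n$. Since $\mathcal I$ is invariant under simultaneous unitary conjugation, we may assume that $\Delta$ is diagonal in the basis $(u_j)$.

We split $\Delta$ into ordered pieces $\Delta_l=d_lu_{j(l)}u_{j(l)}^{\rm H}$ with $d_l\ge0$, and attach an integer $B_l$ to each. Write
$$\iota_l=\mathcal I\Big(G,\sum_{k\le l}\Delta_k\Big)-\mathcal I\Big(G,\sum_{k<l}\Delta_k\Big).$$

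- *Weak pieces.* These occur only if $\nu>0$, so that $m=1$. Let $B'=\lfloor n/(3+3R\nu^2)\rfloor$, which tends to infinity, and let $K'=\lceil R\nu^2/\log B'\rceil$. The first $K'$ pieces have $d_l=\nu^2/K'$ and $B_l=B'$. By (4), $R\iota_l\le\frac12\log B_l$.
- *Strong pieces.* Fill the rest of $\Delta$ continuously, one diagonal entry at a time. This increases $\mathcal I$ by at most $(1-2\zeta)\rho_0$. Cut the path into $K_0$ parts with equal increase, and also at its at most $m-1$ corners. This gives at most $K-m^2$ pieces. Set $B_l=\lfloor n/(3K)\rfloor$ for these.

Eventually every piece satisfies
$$cRd_l\le R\iota_l\le(1-\zeta)\log B_l .\tag{14}$$
The total number $k_*$ of pieces is $o(R\omega)$, and $m+\sum_lB_l\le n$.

Assign to the pieces disjoint sets of $B_l$ rows from $e_{m+1},\dots,e_n$. Choose a row $\tilde e_l$ uniformly and independently from each set. For a set $S$ of pieces, put
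$$H_S=(G-\Delta)^{1/2}\sum_{j\le m}u_je_j+\sum_{l\in S}\sqrt{d_l}\,u_{j(l)}\tilde e_l,\qquad\Delta_S=\sum_{l\in S}\Delta_l,\qquad d(S)=\sum_{l\in S}d_l .$$
Let $H$ be $H_S$ with all pieces included. Then $HH^{\rm H}=G$. Deleting the weak pieces leaves at most $K$ paths, so $H\in\mathcal H(p,\nu)$. Note that $H_\varnothing$ is deterministic.

### 2) Overlap with a posterior sample

Let $H'$ be a sample from the posterior, conditionally independent of $H$ given the data. Let $\mathsf S$ be the set of pieces on which $H'$ and $H$ agree. Define
$$q_S(r\mid A)=f_r^{\alpha^{\rm H}(\Delta-\Delta_S)\alpha}(\langle A,H_S\rangle),\qquad Z_S=\sum_U\Pr(U)\prod_i\frac{f_{r_i}(\langle A_i,U\rangle)}{q_\varnothing(r_i\mid A_i)} .$$
Here $\Pr(U)$ is the prior, the sum is over those $U$ that agree with $H$ exactly on $S$, and $A$ stands for the pair $(\alpha,s)$.

Put $Z=\sum_SZ_S$. Then $\Pr\{\mathsf S=S\}=\mathbb E[Z_S/Z]$. Also $\mathbb E[1/Z]=1$, because $Z$ is the likelihood ratio of the data against the model $q_\varnothing$.

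Condition on $H$, the $r_i$, the $\alpha_i$, and the coordinates of the $s_i$ along the rows used by $H$. The other coordinates remain independent Gaussians. The conditional mean of $Z_S$ is therefore at most
$$\exp\Big(\sum_iV_i\Big)\prod_{l\in S}B_l^{-1},\qquad V_i=\log\frac{q_S(r_i\mid A_i)}{q_\varnothing(r_i\mid A_i)} .\tag{15}$$

Given $H$, the $V_i$ are i.i.d., with
$$\mathbb EV=\mathcal I(G,\Delta)-\mathcal I(G,\Delta-\Delta_S)\le\sum_{l\in S}\iota_l .$$
For the inequality, add the pieces of $S$ to its complement in increasing order. When piece $l$ is added, all earlier pieces are present, so concavity of $I(p,\cdot)$ bounds the increment by $\iota_l$.

We have $\mathbb Ee^{-V}=1$. Given $\alpha$ and $\langle A,H_\varnothing\rangle$, the conditional mean of $e^V-1$ is the $\chi^2$-divergence between the joint law of $(\langle A,H_S\rangle,r)$ and the product of its marginals. By data processing, it is at most the same divergence with $x+v$ in place of $r$. For a Gaussian pair with correlation $\varrho$, that divergence equals $\varrho^2/(1-\varrho^2)$, which here is at most $\alpha^{\rm H}\Delta_S\alpha$. Hence $\mathbb Ee^V\le1+d(S)$.

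For $0\le\lambda\le1$, we have $e^{\lambda y}\le1+\lambda y+\lambda^2(e^y+e^{-y}-2)$. Thus
$$\mathbb Ee^{\lambda V}\le\exp\big(\lambda\mathbb EV+\lambda^2d(S)\big).$$
Take $\lambda=c\zeta/2$, with $c$ as in (14). Jensen's inequality, (15) and (14) give
$$\mathbb EZ_S^\lambda\le\exp\big(-(c\zeta\lambda-\lambda^2)R\,d(S)\big)=e^{-\lambda^2Rd(S)} .$$
Since $Z_S\le Z$, Hölder's inequality yields
$$\Pr\{\mathsf S=S\}\le\mathbb E(Z_S/Z)^{\frac\lambda{1+\lambda}}\le(\mathbb EZ_S^\lambda)^{\frac1{1+\lambda}}(\mathbb EZ^{-1})^{\frac\lambda{1+\lambda}}\le e^{-\lambda^2Rd(S)/2}.$$
Summing over $S$ gives $\Pr\{d(\mathsf S)\ge y\}\le2^{k_*}e^{-\lambda^2Ry/2}$. Therefore
$$(\mathbb E\,d(\mathsf S)^2)^{1/2}=O((k_*+1)/R)=o(\omega).$$

### 3) The error of a decoder

Put $X=H-H_\varnothing$ and $X'=H'-H_\varnothing$, regarded as real vectors. Then $\|X\|^2=D$ and $\langle X,X'\rangle=d(\mathsf S)$. Let $\hat u$ be a unit vector, chosen from the data, whose span contains $\widehat H-H_\varnothing$. Then $\|\widehat H-H\|^2\ge D-\langle X,\hat u\rangle^2$, while
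$$\mathbb E\langle X,\hat u\rangle^2\le\mathbb E\big\|\mathbb E[XX^\top\mid\text{data}]\big\|\le(\mathbb E\langle X,X'\rangle^2)^{1/2}=o(\omega).$$
Markov's inequality proves the claim on average over the prior, and hence for some $H$. ∎

## Appendix F: Proof of Theorem 4

For (a), repeat Appendix E with $G=\Delta=p$. Now $H_\varnothing=0$, so all $K$ paths can serve as strong pieces, each with $\iota_l=I(p,p)/K$. The assumption on $\rho$ gives (14) for small $\zeta$. As before, extra samples reduce the proof to bounded $\rho$.

Part (b) needs one more lemma. In the rest of this appendix, constants may also depend on $K$ and $\epsilon$.

**Lemma 5.** For every $K$ and $\gamma>0$ there is $k_1$, independent of $M$ and $N$, such that each $H\in\Gamma$ lies within $\gamma\|H\|$ of the span of at most $k_1$ atoms.

*Proof.* Consider $u(l)=\sum_k\beta_kw_k^l$ on $0\le l<N$, with $N\ge2K$. Expanding $\prod_k(1-w_k^{-d}y)$ in $y$ gives a recurrence along every progression of step $d$. It implies
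$$|u(l)|^2\le4^K\sum_{j=1}^K|u(l+jd)|^2 .$$
Average over $1\le|d|\le\lfloor N/(2K)\rfloor$, with $d$ pointing toward the farther endpoint. This gives $\max_l|u(l)|^2\le C\|u\|^2/N$.

Let $T$ be the cyclic shift $(Tu)(l)=u(l-1\bmod N)$, and let $1\le d_k\le\Lambda$. The vector $\prod_k(\mathrm{Id}-w_k^{d_k}T^{d_k})u$ vanishes at all positions $l\ge K\Lambda$. Writing $\hat u$ for the unitary DFT, Parseval's identity gives
$$\sum_{y^N=1}|\hat u(y)|^2\prod_k|1-(w_k/y)^{d_k}|^2\le C\frac\Lambda N\|u\|^2 .$$
Average over independent uniform $d_k$. The $k$th factor has mean at least $1$ when $|y-w_k|\ge4/\Lambda$. So all but a fraction $C\Lambda/N$ of the energy lies in $O(K(1+N/\Lambda))$ bins, which depend only on the $w_k$.

Take $\Lambda=\lceil c\gamma^2N\rceil$ when $N$ exceeds a constant depending on $K$ and $\gamma$, and keep all bins otherwise. Apply this to every row of (1), and likewise to every column. The discarded energy is at most the sum of the two losses. The resulting property of $H$ is closed, so it holds on $\Gamma$. ∎

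*Locating a path.* Run Steps 1 and 2. Lemma 3 gives $D^\star(\rho)\le p-2\epsilon I(p,p)$. For small $\zeta$, (12) then gives $\|H\Pi\|^2\ge c$ with probability tending to one. By Lemma 5 and the triangle inequality, there is a constant $c_1>0$ such that some atom $e$, viewed as a row, satisfies
$$|He^{\rm H}|\ge c_1,\qquad\|e\Pi\|\ge c_1 .\tag{16}$$

*The decoder.* For each atom with $\|e\Pi\|\ge c_1$, rerun Step 2 on the same second block, replacing $\Gamma_0$ by
$$\Gamma_e=\{U\in\Gamma_0:\ |Ue^{\rm H}|\ge c_1\}.$$
Call the resulting net $\mathcal N_e$, and skip the run if it is empty. There are at most $(L+1)/c_1^2$ runs. Perform Step 3 with the sum of their subspaces. Its dimension is $O(L^2)=o(R\rho)$, so (13) still holds.

*The restricted nets are smaller.* In this paragraph constants may also depend on $\zeta$. Let $X$ be the variety of Appendix A, with dimension $d\le3K$, and put
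$$X_e=\{U\in X:\ \|U\|\le\sqrt{\bar p}+c_1,\ |Ue^{\rm H}|\ge c_1/2\}.$$
The maps $U_{jl}\mapsto z^jw^lU_{jl}$, with $z^M=w^N=1$, are unitary. They preserve $X$ and permute the atoms transitively. So the $MN$ sets $X_e$ have equal volume. By Parseval's identity, each point lies in at most $C$ of them. Fact 3 of Appendix A now gives
$$\operatorname{vol}_{2d}(X_e)\le Ce^E/(MN).$$

For $U\in\mathcal N_e$ we have $X\cap\mathbb B(U,c_1/2)\subseteq X_e$. The separation of $\mathcal N_e$ is a constant multiple of $t$. If $3t\le c_1/2$, packing and monotonicity give
$$|\mathcal N_e|\le C\mathsf v(U,3t)\le C\mathsf v(U,c_1/2)\le C\operatorname{vol}_{2d}(X_e).$$
Otherwise the separation is bounded below, and packing balls of constant radius gives the same bound. Hence
$$\log|\mathcal N_e|\le(1-1/K)R\rho+O(1).$$

*The error.* The atoms with $|He^{\rm H}|\ge c_1$ form a deterministic set of size at most $\bar p/c_1^2$, and $H\in\Gamma_e$ for each of them. By a union bound, the first inequality in (12) holds for all of their runs simultaneously, with probability tending to one. This is so whether or not the decoder selects those runs. By (5), each of them leaves a residual of at most $D^\star((1-1/K)\rho)+C\zeta\rho$, with $C$ independent of $\zeta$.

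By (16), at least one of these runs is selected, and enlarging a subspace can only reduce the residual. Taking $\zeta$ small and applying (13) proves (b). ∎
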